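# How long policy iteration takes to leave a local minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In control-based global optimization, the gradient of a non-convex objective is replaced by the optimal feedback of a discounted control problem, computed by policy iteration from the zero control. The first improved policy is gradient descent. We ask how many further improvements are needed before a spurious local minimizer stops being a trap. Without regularization, no number suffices. With a viscosity $\nu$, we prove in every dimension that each nondegenerate local minimizer of an analytic objective remains a trap for $c/(\nu\log(1/\nu))$ steps, even under continuation in the discount factor, and that the iteration converges in $O(1/\nu)$ steps. For a class of one-dimensional and separable objectives containing the Rastrigin function, we find the exact asymptotic count $H/(\epsilon\nu\log(1/\nu))$. Here $\epsilon$ is the control penalty and $H$ is an explicit barrier height.

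**Key words.** global optimization, policy iteration, Hamilton–Jacobi–Bellman PDEs, vanishing viscosity, metastability

**MSC codes.** 49L25, 49M15, 35B25, 90C26

## 1. Introduction

Descent methods for a non-convex objective $f$ stop at local minimizers. Optimal control offers a remedy, since a trajectory that is charged for all future values of $f$ will cross a barrier to reach a lower well. This idea was developed by Bardi and Kouhkouh [1] and by Huang, Kalise and Kouhkouh [9]. Huang, Herty, Kalise and Kantas [8] turned it into an algorithm, in which the resulting feedback steers a consensus-based particle system.

Let $\Omega\subset\mathbb R^d$ be a closed box, let $f$ be smooth on $\Omega$, and let $\mu,\epsilon>0$. The value function $V^*(x)$ is the infimum of
$$\mathcal J(y)=\int_0^\infty e^{-\mu t}\Big(f(y)+\frac\epsilon2|\dot y|^2\Big)dt$$
over trajectories in $\Omega$ starting at $x$. It is a viscosity solution of the Hamilton–Jacobi–Bellman (HJB) equation $\mu V+\frac1{2\epsilon}|DV|^2=f$.

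### From gradient descent to the optimal feedback

In [8] this equation is solved by a Galerkin version of policy iteration [2, 10], started at $u^{(0)}=0$, with an outer loop that lowers $\mu$. The authors observe that the first improvement is the gradient descent law $u^{(1)}=-Df/(\epsilon\mu)$. So the iteration starts from a feedback that is trapped by every local minimizer, and aims at one that is not. *At which step do the traps disappear?*

**Remark 1.1.** For the exact first-order iteration they never do. Suppose its iterates are $C^1$ and decrease from $V^{(0)}=f/\mu$, and let $\bar x$ be an interior local minimizer of $f$. If $u^{(m)}(\bar x)=0$, the evaluation equation gives $V^{(m)}(\bar x)=f(\bar x)/\mu$. Then $V^{(m)}$ touches $f/\mu$ from below at $\bar x$, so $u^{(m+1)}(\bar x)=0$. The convergence $V^{(m)}\to V^*$ used in [8, Appendix A.1] therefore fails for this initialization whenever $V^*(\bar x)<f(\bar x)/\mu$.

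Any escape is thus due to regularization. We study the standard regularization, a small viscosity $\nu$.

At fixed viscosity, policy iteration converges fast. It is a Newton method [14], with global geometric and local quadratic rates [7, 11]. Less is known as the viscosity vanishes. For finite-difference schemes with bounded controls and viscosity of order $h$, Tang, Tran and Zhang [16] prove an error bound $2^{-m}e^{C/h}$. Cho and Kim [5] show that $O(h^{-1}\log(1/h))$ steps suffice in the discounted case, and note that they have no matching lower bound. Gomes et al. [7] treat small viscosity with a smoothed iteration, assuming a small initial residual. For discrete obstacle problems, the free boundary may advance by only one node per step [3, 15]. To our knowledge, the asymptotic iteration count has not been determined for a viscous HJB equation.

### Main contributions of this work

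1. We prove a sharp escape law for one-dimensional and separable objectives (Theorem 3.2, Corollary 3.3). Each trap is protected by a barrier of the current value function, whose height falls at the rate $\epsilon\nu\log(1/\nu)$ per step. This identifies, to leading order, the step at which each trap disappears and the step at which the iteration converges.
2. In any dimension, we prove a lower bound of the same order at every nondegenerate local minimizer of every analytic objective (Theorem 2.2). It is uniform over discount schedules in a fixed range.
3. We prove a dimension-free upper bound, within one logarithm of the lower bound (Proposition 2.1).

Section 2 contains the bounds in general dimension and Section 3 the escape law. Section 4 applies the law to test functions of [8]. The proofs are in the appendices.

## 2. Policy iteration with small viscosity

Starting from $u^{(0)}=0$, define
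$$\mu V^{(m)}-u^{(m)}\cdot DV^{(m)}-\nu\Delta V^{(m)}=f+\frac\epsilon2|u^{(m)}|^2,\qquad u^{(m+1)}=-\frac1\epsilon DV^{(m)},\tag{2.1}$$
with homogeneous Neumann conditions. Even reflection turns (2.1) into a periodic problem with Lipschitz data, so each step has a unique $C^2$ solution. Let $V_\nu$ solve $\mu V+\frac1{2\epsilon}|DV|^2-\nu\Delta V=f$ with the same boundary conditions. By the classical vanishing viscosity theorem [6] for the reflected problem, $V_\nu\to V^*$ uniformly.

The error is dominated by Newton's method for the scalar equation $e^x=1$.

**Proposition 2.1.** *The numbers $e_m=\|V^{(m)}-V_\nu\|_\infty/(2\epsilon\nu)$ satisfy*
$$e_0\le\frac{\max f-\min f}{2\epsilon\mu\nu},\qquad e_{m+1}\le e_m-1+\exp(-e_m).$$
*In particular, $e_m\le1$ after $O(1/\nu)$ steps, and $e_{m+1}\le e_m^2/2$ for all $m$.*

*Proof.* See Appendix A.1.

In the lower bound, step $m$ of (2.1) may use its own discount factor $\mu_m$.

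**Theorem 2.2.** *Let $\bar x$ be an interior local minimizer with $D^2f(\bar x)\succ0$, and let $f$ be real analytic near $\bar x$. Fix $0<\mu\le\bar\mu$. There are $r,c,\nu_0>0$ such that, for every $\nu<\nu_0$, every schedule $\bar\mu\ge\mu_0\ge\mu_1\ge\dots\ge\mu$ and every $m\le c/(\nu\log(1/\nu))$,*
$$u^{(m+1)}(x)\cdot(x-\bar x)<0\ \text{ for }|x-\bar x|=r,\qquad \mu_mV^{(m)}(x)\ge f(\bar x)\ \text{ for }|x-\bar x|\le r.$$

*Proof.* See Appendix A.2.

## 3. The escape law

Let $d=1$ and $\Omega=[\alpha,\beta]$, and keep $\mu$ fixed. Number the local minimizers $\dots<x_{-1}<x_0<x_1<\cdots$, with $x_0$ the global one, and suppose there are at least two. For $j\ge1$, let $b_j$ be the local maximizer between $x_{j-1}$ and $x_j$. Definitions and assumptions for $j\le-1$ are the mirror images of those for $j\ge1$.

**Assumption 3.1.**

(i) All critical points are nondegenerate, and $f'(\alpha)<0<f'(\beta)$.

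(ii) $\epsilon\mu^2<|f''(b_j)|$ for all $j\neq0$.

(iii) For each $j\ge1$, some nonincreasing trajectory in $[x_{j-1},x_j]$ starting at $x_j$ has $\mathcal J(y)<f(x_j)/\mu$.

Condition (iii) says that leaving $x_j$ is better than staying, and it forces $f(x_{j-1})<f(x_j)$. Given this ordering, the trajectory with $\frac\epsilon2\dot y^2=f(y)-f(x_{j-1})$ shows that (iii) holds if
$$\mu\int_{x_{j-1}}^{x_j}\sqrt{2\epsilon\,(f-f(x_{j-1}))}\,dx<f(x_j)-f(x_{j-1}).\tag{3.1}$$
So if the minimum values decrease towards $x_0$, then (ii) and (iii) hold for all small $\mu$.

For $x\in[x_{j-1},x_j]$, let $U_j(x)$ be the infimum of $\mathcal J$ over nondecreasing trajectories that start at $x$ and do not pass $x_j$. The barrier heights are
$$H_j=U_j(b_j)-f(x_j)/\mu,\qquad H=\max_{j\ne0}H_j.$$

**Theorem 3.2.** *Let Assumption 3.1 hold and put $\delta=\log^{-3}(1/\nu)$. Let $\nu\to0$ and $m=m(\nu)$ with*
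$$\epsilon\,\nu\log(1/\nu)\,m\to t\in(0,\infty).$$
*The following hold for small $\nu$ and each $j\geq1$, and symmetrically for $j\le-1$.*

*(a) If $t<H_j$, the interval $[x_j-\delta,x_j+\delta]$ is invariant under $\dot y=u^{(m+1)}(y)$. Moreover, $V^{(m)}(x_j)\ge f(x_j)/\mu$ and*
$$\max_{[x_{j-1},x_j]}V^{(m)}\to f(x_j)/\mu+H_j-t.$$

*(b) If $t>H_j$, then $u^{(m+1)}$ points strictly towards $x_0$ on $[x_{j-1}+\delta,x_j+\delta]$.*

*(c) If $t>H$, then $u^{(m+1)}$ points strictly towards $x_0$ at all interior points with $|x-x_0|\ge\delta$, and $\|V^{(m)}-V^*\|_\infty\to0$.*

*Proof.* See Appendix B.

**Corollary 3.3.** *Let $f$ be a sum of $d$ functions, one of each coordinate, each satisfying Assumption 3.1. Let $H$ be the largest of their barrier heights. For every sufficiently small fixed $\eta>0$,*
$$\min\{m:\|V^{(m)}-V^*\|_\infty\le\eta\}=(1+o(1))\,\frac{H}{\epsilon\,\nu\log(1/\nu)}\qquad(\nu\to0).$$

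*Proof.* The functions $V^{(m)}$ and $V^*$ are the sums of their one-dimensional counterparts. Each one-dimensional error is nonincreasing in $m$ and at least $-o(1)$. Apply (a) and (c), noting that $V^*(x_j)<f(x_j)/\mu$ in one dimension by (iii). ∎

The proof of Theorem 3.2 also gives $H_j=\int_{b_j}^{x_j}\sqrt{2\epsilon(f-\mu U_j)}\,dx$. Since $0\le\mu U_j-f(x_j)\le C\mu$ on $[b_j,x_j]$,
$$H_j\to\int_{b_j}^{x_j}\sqrt{2\epsilon\,(f-f(x_j))}\,dx\qquad\text{as }\mu\to0.\tag{3.2}$$
Two features stand out. The escape time does not depend on how much better the next well is. Also, all traps are eroded simultaneously, so the total time is the maximum of the individual times and not their sum.

### Where the logarithm comes from

The integral $R_m=\int e^{V^{(m)}/(\epsilon\nu)}dx$ across a barrier is the resistance that governs the crossing time of a diffusion in Kramers' theory [4, 13]. We show that $V^{(m)}-V^{(m+1)}$ is essentially concave in the corresponding scale function, with a maximum of order one. Each improvement therefore multiplies $R_m$ by about $\nu$. The main difficulty is to keep that maximum large over so many steps, because the iterates develop very steep gradients.

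## 4. Benchmark problems

We take $\mu=\epsilon=0.1$, as in [8].

**Rastrigin function.** Up to a constant, this is a sum of copies of $x^2+20\sin^2(\pi x)$ on $[-2,2]$. The nonnegative minimizers are $0$ and approximately $0.995$ and $1.990$. The left side of (3.1) is below $0.22$ and the right side exceeds $0.99$. Also $|f''(b_j)|>300$. Corollary 3.3 applies with a constant independent of $d$. Quadrature in (3.2) gives $H\approx0.6$, so the count is about $6/(\nu\log(1/\nu))$.

**Double well.** For $(x^2-2.2)^2-0.08x+0.5$ on $[-4,4]$, the Cauchy–Schwarz inequality bounds the left side of (3.1) by $0.22$, while the right side exceeds $0.23$. At the barrier, $|f''|>8$. Theorem 3.2 applies.

## 5. Conclusions

Policy iteration removes a local minimum by wearing down its barrier at the rate $\epsilon\nu\log(1/\nu)$ per step. Continuation in the discount factor over a fixed range cannot improve the order of the resulting count. For non-separable objectives, a factor $\log(1/\nu)$ remains between our two bounds. All results concern exact policy evaluation with viscosity, and we make no claim about Galerkin iterations of fixed degree.

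## Appendix A. Proofs for Section 2

Dividing $f$ and $V^{(m)}$ by $\epsilon$ leaves the controls unchanged, so we take $\epsilon=1$ in both appendices. Write $V_m=V^{(m)}$, $V_{-1}=0$ and $L=\log(1/\nu)$. Constants $c,C>0$ do not depend on $m$ or $\nu$, and $\nu$ is small. Set
$$\mathcal L_m=\mu+DV_m\cdot D-\nu\Delta,\qquad w_m=V_m-V_{m+1},$$
$$r_m=\mu V_m+\tfrac12|DV_m|^2-\nu\Delta V_m-f.$$
From (2.1),
$$r_m=\tfrac12|DV_m-DV_{m-1}|^2\ge0,\qquad \mathcal L_mw_m=r_m.\tag{A.1}$$
The maximum principle gives $V_\nu\le V_{m+1}\le V_m$ and $\min f\le\mu V_m\le\max f$. Since $r_m\ge0$,
$$\mu V_m\ge f\quad\text{at every local minimizer of }V_m\text{ in }\Omega,\text{ boundary points included}.\tag{A.2}$$

### A.1. Proof of Proposition 2.1

The bound on $e_0$ follows from $\mu V_\nu\ge\min f$. Let $E=V_m-V_\nu\geq0$ and $M=\max E$. Then $\mathcal L_mE=r_m+\frac12|DE|^2$.

We use the Hopf–Cole type function $g(s)=2\nu e^{-M/2\nu}(e^{s/2\nu}-1)$. On $[0,M]$ it satisfies $0<g'\le1$, $g\le sg'$ and $2\nu g''=g'$. Therefore
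$$\mathcal L_m\,g(E)=g'(E)\,r_m+\mu\big(g(E)-Eg'(E)\big)\le r_m,$$
so $w_m\ge g(E)$. Hence $V_{m+1}-V_\nu\le E-g(E)\le M-g(M)$, which is the stated recursion. ∎

### A.2. Proof of Theorem 2.2

Now $\mathcal L_m$ contains $\mu_{m+1}$, while $r_m$ and (A.2) contain $\mu_m$. We still have $r_m\ge0$, so $\mathcal L_m(V_{m+1}-V_m)\le(\mu_m-\mu_{m+1})V_m$. Thus $\mu_m\max V_m$ is nonincreasing, and $|V_m|\le C$.

Normalize $\bar x=0$ and $f(0)=0$, and use local coordinates in which $D^2f(0)$ is diagonal. We construct polynomial iterates with exponentially small residuals, and show that the true iterates follow them.

**Quadratic parts.** For each eigenvalue $\lambda$ of $D^2f(0)$, consider Kleinman's recursion [12]
$$s_{-1}=0,\qquad s_m=\frac{\lambda+s_{m-1}^2}{\mu_m+2s_{m-1}}.$$
It satisfies $s_m^2+\mu_ms_m-\lambda=(s_m-s_{m-1})^2\ge0$. This gives $s_m\ge\underline s>0$ and, for $m\ge1$, $s_m-s_{m-1}\le(\mu_{m-1}-\mu_m)/2$. The diagonal matrices $S_m$ with these entries are therefore bounded, and $\theta_m=\|S_m-S_{m-1}\|$ satisfies $\sum_m\theta_m\le C$, uniformly in the schedule.

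**The first iterate.** With $f$ extended by reflection, $V_0=\int_0^\infty e^{-\mu_0t}e^{t\nu\Delta}f\,dt$. Let $z=x+i\xi$ with $|z|<r_0$, where $r_0$ is small. In the Gaussian integral for $e^{s\Delta}f(z)$, deform $y$ to $y+i\chi_0(y)\xi$. Here $0\le\chi_0\le1$ equals $1$ for $|y|\le3r_0$ and vanishes for $|y|\ge4r_0$.

On this contour, the real part of the complex squared distance to $z$ is at least $\frac34|x-y|^2$. So $V_0$ is holomorphic and uniformly bounded on $|z|<r_0$. By Vitali's theorem, $\mu_0V_0\to f$ locally uniformly there.

**Polynomial iterates.** For $g=\sum g_kx^k$ and small $\rho>0$, put
$$\|g\|=\sum|g_k|\rho^{|k|},\qquad [g]=\sum|k||g_k|\rho^{|k|}.$$
Let $\Pi$ be Taylor truncation at degree $N=\lfloor\underline s\rho^2/(4\nu)\rfloor$. Then $\|Dg\cdot Dh\|\le\rho^{-2}[g][h]$, and $\nu\|\Delta g\|\le\frac14\underline s[g]$ if $\deg g\le N$.

Set $Q_0=\Pi V_0$. For $m\ge1$ we seek $Q_m$ of degree at most $N$ with $\Pi\varrho_m=0$, where
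$$\varrho_m=\mu_mQ_m+DQ_{m-1}\cdot DQ_m-\nu\Delta Q_m-f-\tfrac12|DQ_{m-1}|^2.$$
Write $Q_m=\frac12x^\top S_mx+G_m$, and let $f_3$ be $f$ minus its quadratic part. The equation becomes
$$\begin{aligned}(\mu_m+S_{m-1}x\cdot D)G_m=\Pi\big[&f_3+\nu\operatorname{tr}S_m+(S_{m-1}-S_m)x\cdot DG_{m-1}\\&+\tfrac12|DG_{m-1}|^2-DG_{m-1}\cdot DG_m+\nu\Delta G_m\big].\end{aligned}$$
The operator on the left multiplies $x^k$ by at least $\mu+\underline s|k|$. So if $[G_{m-1}]\le\underline s\rho^2/16$, this linear system is uniquely solvable, and for $\nu\le\rho^3$,
$$[G_m]\le C\rho^3+(\tfrac12+C\theta_m)[G_{m-1}],$$
with $C$ independent of $\rho$.

Since $[G_0]\le C\rho^3+o(1)$ and $\sum\theta_m\le C$, induction gives $[G_m]\le C\rho^3\le\underline s\rho^2/16$ for all $m$, once $\rho$ is fixed small enough. On $|x|\le\rho/2$ we obtain
$$|DQ_m|\le C,\qquad|\varrho_m|+|D(V_0-Q_0)|\le C2^{-N},$$
and the radial derivative of $Q_m$ is at least $\underline s\rho/16$ where $|x|\ge\rho/8$.

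**Comparison.** Let $\chi$ be smooth and radial, zero for $|x|\le\rho/8$, and strictly increasing from there to the value $1$ at $|x|=\rho/2$. Put $W=e^{\kappa(\chi-1)/\nu}$, with $\kappa>0$ so small that $2^{-N}\le CW$. Define
$$K_m=\nu^{-3(m+1)},\qquad \mathcal B_m=\{|x|\le\rho/2:\ K_mW\le\nu\}.$$
For $m\le c/(\nu L)$, the set $\mathcal B_m$ is a ball of radius greater than $\rho/4$. We claim that, for these $m$, the error $E_m=V_m-Q_m$ satisfies $|DE_m|\le K_mW$ on $\mathcal B_m$.

This holds for $m=0$. If it holds for $m$, then on $\mathcal B_m$
$$|\mathcal L_mE_{m+1}|=\big|DE_m\cdot D(Q_m-Q_{m+1})+\tfrac12|DE_m|^2-\varrho_{m+1}\big|\le CK_mW.$$
For small $\kappa$, the radial derivative bound also gives
$$\mathcal L_mW=W\Big(\mu_{m+1}+\frac\kappa\nu D\chi\cdot(DV_m-\kappa D\chi)-\kappa\Delta\chi\Big)\ge\frac\mu2W.$$
On $\partial\mathcal B_m$ we have $|E_{m+1}|\le C=CK_mW/\nu$. By comparison, $|E_{m+1}|\le CK_mW/\nu$ throughout $\mathcal B_m$.

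The drift is bounded on $\mathcal B_m$, and $W$ changes by a bounded factor over distances $\nu$. Interior gradient estimates on balls of radius $\nu$ give $|DE_{m+1}|\le CK_mW/\nu^2\le K_{m+1}W$ on $\mathcal B_{m+1}$. This proves the claim.

Consequently $V_m$ has positive radial derivative on $|x|=\rho/4$. Its minimum over the enclosed ball is interior, and (A.2) shows that this minimum is nonnegative. ∎

## Appendix B. Proof of Theorem 3.2

Part A contains estimates for a single step. Part B follows one barrier as it descends and proves (a). Part C removes the traps and proves (b) and (c). By symmetry we work to the right of $x_0$.

Put $p_m=V_m'$ and $a_m=f-\mu V_m$. Since $f/\mu+C\nu$ is a supersolution for $V_0$, we have $-C\nu\le a_m\le a_{m+1}\le C$. The equations read
$$\nu p_m'=\tfrac12p_m^2-a_m-r_m,\qquad \nu p_{m+1}'=p_mp_{m+1}-\tfrac12p_m^2-a_{m+1}.\tag{B.1}$$
Integrating the second gives, for all $x,y\in\Omega$,
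$$p_{m+1}(x)=p_{m+1}(y)\,e^{\frac{V_m(x)-V_m(y)}\nu}+\frac1\nu\int_x^ye^{\frac{V_m(x)-V_m(s)}\nu}\big(a_{m+1}+\tfrac12p_m^2\big)ds.\tag{B.2}$$
We also have a crude growth bound. For $B\ge1$ and any interval of length $\nu/B$,
$$|p_m|\le B\text{ on the interval}\quad\Longrightarrow\quad|p_{m+1}|\le CB/\nu\text{ on the interval}.\tag{B.3}$$
Indeed, $|V_{m+1}|\le C$ gives this bound at one point, and Gronwall's inequality extends it.

### B.1. Part A

Let $d_-$ be the distance to the local minimizers of $f$. Let $d_+$ be the distance to its local maximizers, including $\alpha$ and $\beta$.

**Lemma B.1.** *For $m\ge1$, $a_m\ge c\,d_-^2\sqrt{d_+^2+\nu}-C\nu$.*

*Proof.* As $a_m\ge\mu w_0-C\nu$, it suffices to bound $w_0$ from below. The equation for $V_0$ has constant coefficients, and $p_0=f'/\mu+O(\nu)$ in $C^1$ on compact subsets of $(\alpha,\beta)$. For a fixed interior cutoff $\chi$ it follows that $\mathcal L_0(c\chi^2f'^2-C\nu)\le\frac12p_0^2=r_0$. Hence $w_0\ge c\chi^2f'^2-C\nu$, which settles the claim away from the maximizers.

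Near $b_j$, the function $p_0$ has a zero $z=b_j+O(\nu)$. By Assumption 3.1(ii), there is $k>\mu$ with $(x-z)p_0\le-k(x-z)^2$ in a fixed neighborhood of $z$. The same holds at $z=\beta$ after reflection, because $\mu p_0-\nu p_0''=f'$ allows comparison with $k(\beta-x)$. The endpoint $\alpha$ is symmetric.

For $\zeta=\sqrt{(x-z)^2+\kappa\nu}$ with $\kappa$ small,
$$\zeta\,\mathcal L_0\zeta\le-(k-\mu)\zeta^2+k\kappa\nu-\kappa\nu^2\zeta^{-2}\le0.$$
Since $w_0\ge c$ at the ends of the neighborhood, $w_0\ge c\zeta$ inside it. ∎

Set $\omega=c_0(d_-+\delta)(d_+^2+\nu)^{1/4}$, with $c_0$ small. Then
$$\omega\ge c\nu^{1/4},\qquad\nu|\omega'|\le\frac{\omega^2}4,\qquad\int_\Omega\frac1\omega\le C\log L,\qquad\int_\Omega\frac{|f'|}{\omega^2}\le CL.$$
Call a closed interval *regular* at step $m$ if $a_m\ge\omega^2$ on it. It then remains regular at later steps. By Lemma B.1, every interval in $\{d_-\ge\delta\}$ is regular for $m\ge1$. This includes $I_j=[x_{j-1}+\delta,x_j-\delta]$.

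**Lemma B.2.** *Let $I$ be regular at step $m$.*

*(i) The set $\{|p_m|\le\omega\}\cap I$ is an interval, possibly empty, on which $p_m$ decreases and $\int\omega\le8\nu$. The function $V_m$ has a unique maximizer $z_m$ in $I$, with $p_m>0$ to its left and $p_m<0$ to its right.*

*(ii) There is a function $\phi$ with $L^{-C}\le\phi\le1$ and $\phi'(z_m)=0$ such that $\hat w_m=w_m/\phi$ is a concave function of $S(x)=\int^xe^{V_m/\nu}\phi^{-2}$. On every subinterval $J$, we have $\int_J|w_m'|\le4\max_J\hat w_m$.*

*Proof.* Let $\tau=p_m/\omega$. Where $|\tau|\le1$, (B.1) gives $p_m'<0$ and $\nu\tau'\le-\omega/4$. This proves (i).

Let $\theta$ solve $p_m\theta'-\nu\theta''=1$ with $\theta'(z_m)=0$ and $\min_I\theta=0$. Differentiating $Y=\omega|\theta'|$ in the direction away from $z_m$, we find
$$\nu\dot Y\le\omega\,(1+Y/4-|\tau|Y).$$
By (i), $Y\le C$, and so $\theta\le C\log L$.

The function $\phi=e^{-\mu\theta}$ satisfies $\mathcal L_m\phi=-\nu\mu^2\theta'^2\phi\le0$. Thus
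$$\nu\big(\phi^2e^{-V_m/\nu}\hat w_m'\big)'=e^{-V_m/\nu}\big(w_m\mathcal L_m\phi-\phi\,r_m\big)\le0,$$
which is the concavity. The last bound holds because $\phi$ and $\hat w_m$ are nonnegative and each has at most two intervals of monotonicity. ∎

The next lemma shows that a slope in excess of $\sqrt{2a_{m+1}}$ forces a large improvement. Put
$$\sigma=\nu^{1/3},\qquad\gamma=\nu^{3/4},\qquad\ell=\nu^{-1/8},\qquad\Phi(p)=\gamma^{-1}\max(|p|,\sigma)^\gamma,$$
and let $\Theta_m$ be the total variation of $\Phi(p_m)$ on $I$.

**Lemma B.3.** *Let $I$ be regular at step $m$, with $|p_m|,|p_{m+1}|\le e^\ell$ on $I$. Then*
$$\Theta_{m+1}\le2^{-\gamma}\Theta_m+C\ell,\tag{B.4}$$
*and on every subinterval $J$,*
$$\int_J\big(|p_{m+1}|-\sqrt{2a_{m+1}}\big)^+\le4\max_J\hat w_m+4\nu\Theta_{m+1}.\tag{B.5}$$
*Inequality (B.4) also holds for $m=0$ and $I=I_j$.*

*Proof.* Write $p=p_m$, $q=p_{m+1}$ and $a=a_{m+1}$. In both cases, $q$ changes sign at most once, and $\{|p|\le\sigma\}$ is an interval on which $p$ is monotone. For $y\in[\sigma,e^\ell]$ we have $\frac12\le y^\gamma\le2$, and $\Phi$ oscillates there by at most $C\ell$.

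At a critical point of $q$, (B.1) gives $|q|=T:=|p|/2+a/|p|$. The variation of $\Phi(q)$ can be computed from its values at critical points, at the zero of $q$ and at the endpoints. So $\Theta_{m+1}$ is at most $C\ell$ plus the variation of $\Phi(\min(T,e^\ell))$. With $s=2a/p^2$, this gives
$$\Theta_{m+1}\le C\ell+\int_{\{T<e^\ell\}}T^\gamma\Big(\frac{|1-s|}{1+s}\,\frac{|p'|}{|p|}+\frac{|a'|}a\Big).$$
We estimate three contributions.

- On each interval where $q$ has one sign, $\mu\int q/a=\int f'/a-\int(\log a)'=O(L)$. Hence $\int|a'|/a\le CL$.
- Where $|p|\le\sigma$ and $T<e^\ell$, we have $|p|\ge ae^{-\ell}$ and $p$ is monotone. The term containing $p'$ contributes at most $C\ell$ there.
- Where $|p|>\sigma$, we have $T=|p|(1+s)/2$ and
$$\frac{|1-s|}{1+s}\Big(\frac{1+s}2\Big)^\gamma\le2^{-\gamma}.$$
This is immediate for $s\le1$. For $1<s\le C\nu^{-2/3}$, the left side is at most $\exp(-c\nu^{2/3}+\gamma L)$. The contribution is therefore at most $2^{-\gamma}\Theta_m$.

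This proves (B.4).

By (A.1) and (B.1), $q^2=w_m'^2+2a+2\nu q'$. Therefore $|q|\le|w_m'|+\sqrt{2a}+2\nu|q'|/|q|$. Integrate this over the part of $J$ where $|q|>\sqrt{2a}\ge\sigma$, and use Lemma B.2(ii), to get (B.5). ∎

### B.2. Part B

Fix $j\ge1$. Write $I=I_j$, $b=b_j$, $U=U_j$, $v=f(x_j)/\mu$ and $h_m=\max_IV_m=V_m(z_m)$.

By Assumption 3.1(iii), $f\ge f(x_j)$ on $[b,\beta]$ and $f\ge f(x_j+\delta)$ on $[x_j+\delta,\beta]$. Apply (A.2) to the minimum of $V_m$ over $[x_j+\delta,\beta]$ and over $[z_m,\beta]$. Together with Lemma B.2(i), this gives for $m\ge1$
$$p_m(x_j+\delta)>0,\tag{B.6}$$
$$z_m<x_j-\delta\quad\Longrightarrow\quad V_m\ge v\text{ on }[z_m,\beta],\quad h_m-v\ge\int_{z_m}^{x_j-\delta}\omega-8\nu.\tag{B.7}$$

**Step 1: the improvement is large somewhere.** Call a step $m\ge1$ *tame* if $|p_k|\le e^\ell$ on $I$ for all $k\le m+1$. Since $\Theta_0\le C/\sigma$, (B.4) gives $\nu\Theta_{m+1}\le C\nu\ell/\gamma=o(1)$ at tame steps.

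Let $y$ be a monotone trajectory in $[x_{j-1},x_j]$ that starts at $x\in I$ and has range $J$. Differentiate $e^{-\mu t}V_{m+1}(y)$ until $y$ leaves $I$, and use $\sqrt{2a}\,|\dot y|\le a+\frac12\dot y^2$. At an exit point, $V_{m+1}$ exceeds the remaining cost by at most $C\delta^2$. By (B.5), at a tame step,
$$V_{m+1}(x)\le\mathcal J(y)+4\sup_{J\cap I}\hat w_m+o(1).\tag{B.8}$$

Write the cost of the trajectory in Assumption 3.1(iii) as $v-6g$, with $g>0$. Let $x\in I$ satisfy $f(x)\ge f(x_j)$. Then $f\ge f(x_j)$ on $[x,x_j]$, so this trajectory reaches $x$, and its remaining cost from $x$ is at most $v-6g$. By (B.8), at a tame step,
$$f(x)\ge f(x_j)\ \text{ and }\ V_{m+1}(x)\ge v-g\quad\Longrightarrow\quad\max_{[x_{j-1}+\delta,\,x]}\hat w_m\ge g.\tag{B.9}$$

**Step 2: the steps are tame.** Choose $C_0$ so that $V_0\le v+\frac12C_0\delta^2$ on $[x_j-\delta,x_j+\delta]$. Let $M=M_j$ be the first $m\ge1$ with $h_m\le v+C_0\delta^2$. For $1\le m<M$, the point $z_m$ is interior to $I$ and $f(z_m)>f(x_j)$. Put
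$$A_m=1+\max_Ip_m^-,\qquad B_m=1+\max_I|p_m|.$$
The function $V_m$ drops by more than $\nu$ between $z_m$ and $x_j-\delta$. So (B.3) applies on $[z_m,z_m+\nu/A_m]$, and gives $|p_{m+1}(z_m)|\le CA_m/\nu$.

Now take $y=z_m$ in (B.2). The integral term has the sign of $z_m-x$, and $V_m$ is monotone on the range of integration. Hence
$$A_{m+1}\le p_{m+1}(z_m)^-+\tfrac12A_m+C/\nu,\qquad B_{m+1}\le|p_{m+1}(z_m)|+\tfrac12B_m+C/\nu.\tag{B.10}$$
Call step $m$ a *reversal* if $p_{m+1}(z_m)<0$, that is, if $z_{m+1}<z_m$. If at most $n$ reversals precede step $m$, then (B.3) and (B.10) give $B_k\le(C/\nu)^{n+3}$ for all $k\le m+1$.

Consider a tame reversal with $m\le M-2$. Then $\hat w_m'(z_m)>0$, so by concavity $\hat w_m$ increases to the left of $z_m$. Applying (B.9) at $x=z_{m+1}$ yields $\hat w_m(z_{m+1})\ge g$. Therefore
$$h_{m+1}=V_m(z_{m+1})-w_m(z_{m+1})\le h_m-L^{-C}.$$
Since $h_m$ is bounded and nonincreasing, there are at most $L^C$ such reversals. As $L^C\ll\ell$, induction shows that all steps $m<M$ are tame, and that $\log B_m\le L^C$ for $m\le M$.

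**Step 3: the barrier falls at least at the claimed rate.** Let $R_m=\int_Ie^{V_m/\nu}$ and $1\le m\le M-2$. By (B.9), $\max\hat w_m\ge g$. Being concave in $S$ and nonnegative, $\hat w_m$ lies above a tent function of height $g$. Thus
$$R_{m+1}\le\int_Ie^{-L^{-C}\hat w_m/\nu}\,dS\le\frac{\nu L^C}g\int_IdS\le\nu L^CR_m.$$
Moreover, $c\nu B_m^{-1}e^{h_m/\nu}\le R_m\le Ce^{h_m/\nu}$. For $1\le k\le m<M$ it follows that
$$h_m\le h_k-(m-k)\,\nu\,(L-C\log L)+\nu L^C.\tag{B.11}$$

**Step 4: a speed limit for the maximizer.** Suppose $z_m\le y$ and $y+2\nu\le y'\le z_{m+1}$. Then $V_m$ decreases on $[y,y']$ and $p_{m+1}(y')\ge0$. By (B.2), for $x\in[y,y+\nu]$,
$$p_{m+1}(x)\ge\Big(\min_{[y,y']}\omega^2\Big)\,e^{(V_m(y+\nu)-V_m(y'-\nu))/\nu}.$$
Integrating in $x$ and using $|V_{m+1}|\le C$, we obtain
$$\int_{y+\nu}^{y'-\nu}|p_m|\le\nu\log\frac{C}{\nu\min_{[y,y']}\omega^2}.\tag{B.12}$$
The mirror argument applies when $z_{m+1}<z_m$.

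For $m=0$ this gives $z_1=b+o(1)$. For $m\ge1$, with Lemma B.2(i), it gives $|\int_{z_m}^{z_{m+1}}\omega|\le C\nu L$. So $z_m=b+o(1)$ uniformly for $m\le\nu^{-1/2}$, and $M>\nu^{-1/2}$ by (B.7).

**Step 5: the initial height.** The total decrease of $h_m$ is bounded, and there are at most $L^C$ reversals before step $M$. So some step $m\le\nu^{-1/2}-2$ is not a reversal and satisfies $h_m-h_{m+1}\le C\sqrt\nu$.

At this step $\hat w_m$ is nonincreasing to the right of $z_m$. On $[z_{m+1},x_j-\delta]$ we therefore have
$$\hat w_m\le\hat w_m(z_{m+1})\le L^C(h_m-h_{m+1})=o(1).$$
Put $m_1=m+1$. By (B.8),
$$V_{m_1}\le U+o(1)\quad\text{on }[z_{m_1},x_j-\delta].\tag{B.13}$$
Translating and truncating trajectories shows that $U$ is Lipschitz. Hence $h_{m_1}\le v+H_j+o(1)$. By (B.11),
$$h_m-v\le H_j-m\nu L+o(1)\quad\text{for }m_1\le m<M,\qquad\limsup M\nu L\le H_j.\tag{B.14}$$

**Step 6: the barrier falls no faster.** Let $P=\sqrt{2(f-\mu U)}$. It is positive on $(b,x_j)$, because a small move to the right is better than resting where $f'<0$. Moving right at speed $s>0$ for a short time shows that $\mu U\le f+\frac12s^2+sU'$ almost everywhere. So $-U'\le P$, and $\int_b^{x_j}P\ge H_j$.

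Fix a small $\eta>0$. On $K=[b+\eta,x_j-\eta]$, choose a smooth $\tilde\omega$ with $(1-\eta)P\le\tilde\omega<P$. For $m\ge m_1$, (B.13) gives $a_m\ge\frac12P^2-o(1)$ on $K$. As in Lemma B.2(i), it follows that $|p_m|\ge\tilde\omega$ on $K$ outside an interval of length $C_\eta\nu$.

Also $\omega\ge c_\eta$ on $K$. By (B.12), the part of $K$ crossed by the maximizer in one step has $\int\tilde\omega\le\nu(L+C_\eta)$. Summing over the steps,
$$\int_{K\cap\{x\le z_m\}}\tilde\omega\le m\nu(L+C_\eta).$$
Let $m\nu L\to t<H_j$, and take $\eta$ so small that $\int_K\tilde\omega>t$. Then $z_m<x_j-\eta$. By (B.7) and the slope bound to the right of $z_m$,
$$h_m-v\ge\int_K\tilde\omega-t-o(1).$$
In particular $m<M$.

Letting $\eta\to0$ and comparing with (B.14), we conclude that
$$h_m-v\to H_j-t,\qquad M_j\nu L\to H_j,\qquad\int_b^{x_j}P=H_j.$$
Together with (B.6) and (B.7), this proves (a).

### B.3. Part C

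**Step 7: the trap disappears.** For $m\ge M$, (B.7) gives $z_m\ge x_j-C_1\delta$ for some $C_1\geq1$. Put $y=x_j-(C_1+1)\delta$, so that $V_m$ increases on $[x_{j-1}+\delta,y+\delta]$. By (B.3), the next $\nu^{-1/10}$ steps after $M$ are tame.

At such a step, suppose that $V_{m+1}(y)\ge v-g$. By (B.9), $\hat w_m\ge g$ at some point $x\le y$. Concavity gives
$$\hat w_m(y)\ge g\,\frac{S(y+\delta)-S(y)}{S(y+\delta)-S(x)}\ge L^{-C}.$$
Since $\sum_mw_m(y)\le C$, after at most $L^C$ steps we have $V_m\le v-g$ on $[x_{j-1}+\delta,y]$.

Choose a constant $\Lambda$ with $\frac12\Lambda^2\ge1+\sup_m\max a_m$, and then a small fixed $\rho>0$. On $J=[x_j-\rho,x_j+\rho]$ set
$$E_m=V_m-v-\Lambda(x-x_j),\qquad\bar E_m=\max_JE_m,\qquad\zeta=2\nu e^{(E_m-\bar E_m)/2\nu}.$$
From this step on, $\bar E_m\le C\delta$, and $E_m\le-\Lambda\rho/2$ at both ends of $J$. By (B.1),
$$\mathcal L_m\zeta=\frac\zeta{2\nu}\Big(2\mu\nu+r_m+a_m-\frac{\Lambda^2}2\Big)\le r_m.$$
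While $\bar E_m\ge-\delta$, we have $\zeta\le\nu$ at the ends of $J$, so $w_m\ge\zeta-\nu$. It follows that $E_{m+1}\le E_m-\zeta+\nu\le\bar E_m-\nu$.

Hence $\bar E_m\le-\delta$ from some step $M_j'=M_j+O(\delta/\nu)$ on. Then $a_m\ge\mu\delta/2$ on $J\cap\{x\le x_j+\delta/(2\Lambda)\}$, and Lemma B.1 gives $a_m\ge c\delta^2$ on the rest of $J$. For small $c_0$, the interval $[x_{j-1}+\delta,x_j+\delta]$ is now regular. By (B.6), $p_m>0$ on it. Since $\delta/\nu=o(1/(\nu L))$, this proves (b).

**Step 8: global gradient bounds.** Now let $I=[x_0+\delta,\beta]$ and $P_m=1+\max_I|p_m|$. There are $O(\delta/\nu)$ steps with $M_j-1\le m<M_j'$ for some $j$. At these steps we use $P_{m+1}\le CP_m/\nu$.

At any other step $m\geq1$, remove from $I$ the intervals $(x_j-\delta,x_j+\delta)$ for which $m\le M_j-2$.

- Each remaining component is regular. Its maximizer is either a point $z_m$ from Step 2 or the endpoint $\beta$, where $p_{m+1}=0$. As in (B.10), $|p_{m+1}|\le\frac12P_m+e^{L^C}$ on the component.
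- On each removed interval, $v\le V_m\le v+C\delta^2$ and $p_{m+1}(x_j-\delta)<0<p_{m+1}(x_j+\delta)$. Using (B.2) from both ends, with $a_{m+1}\ge-C\nu$, gives $|p_{m+1}|\le e^{C\delta^2/\nu}$ there.

Altogether, $\log P_m\le C\delta L/\nu=C/(\nu L^2)$ for all $m$.

**Step 9: convergence.** For $m\ge\max_{j\ge1}M_j'$ (or $m\ge1$, if there is no such $j$), all of $I$ is regular and its maximizer is $\beta$. This gives the statement about the feedback in (c).

From then on $P_{m+1}\le\frac12P_m+C/\nu$. After $O(1/(\nu L^2))$ further steps, $P_m\le C/\nu$, and hence $\Theta_m\le\nu^{-4}$ by (B.1). After another $O(L/\gamma)$ steps, (B.4) gives $\nu\Theta_m=o(1)$. Among the next $\nu^{-1/2}$ steps, one has $w_m(\beta)\le C\sqrt\nu$. These stages take $o(1/(\nu L))$ steps in total.

At that step, $\hat w_m'(\beta)=0$, so concavity gives $\max\hat w_m=\hat w_m(\beta)=o(1)$. By (B.5), the function
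$$\tilde V(x)=V_{m+1}(x)-\int_{x_0+\delta}^x\big(p_{m+1}-\sqrt{2a_{m+1}}\big)^+$$
is uniformly within $o(1)$ of $V_{m+1}$ on $I$. It satisfies $\mu\tilde V+\frac12\tilde V'^2\le f$.

Differentiate $e^{-\mu t}\tilde V(y)$ along an arbitrary trajectory in $\Omega$ until it reaches $x_0+\delta$, where $\tilde V\le\min f/\mu+C\delta^2$. This gives $\tilde V\le V^*+C\delta^2$ on $I$. The left side of $x_0$ is symmetric, and $V_m\le V^*+C\delta^2$ holds directly on $[x_0-\delta,x_0+\delta]$.

The iterates decrease in $m$ and stay above $V_\nu$, which tends to $V^*$. This proves (c). ∎
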